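\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\e{{\bf e}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\col{{\bf a}}
\def\X{{\bf X}}
\def\R{\mathbb{R}}
\def\cX{{\cal X}}
\def\cK{{\cal K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Designing matrices for block-sparse positive vectors:\\ the optimal number of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study under-determined linear systems whose solution consists of $n$ blocks of length $d$, at most $k\le n/2$ of them nonzero. The matrix may be designed, and it has to work for all such solutions. Put $N=dn$ and $K=dk$. Block-sparsity alone and positivity alone both require about $2K$ equations. We show that together, for every $d\ge2$, they require exactly $K$, the same number as if the nonzero blocks were known.

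This is a case of a general count. Suppose the blocks lie in a closed cone $C$ with nonempty interior, that $C$ avoids a subspace of codimension $r$, and that $C\cup(-C)$ contains a subspace of dimension $r$. Every closed convex cone with nonempty interior has such an $r$. Then the least number of equations is $k\max(d,2r)$, to within one equation, and an explicit matrix with that many rows can be decoded in polynomial time.

These exact matrices are badly conditioned. For fixed $C$ with $2r\le d$ and fixed $\epsilon>0$, we therefore construct explicit sparse matrices with $K+\epsilon N$ rows that allow polynomial-time recovery with an $\ell_1$ stability constant independent of $n$. For positive vectors, Gaussian matrices with a suitable block-diagonal covariance do the same in $\ell_2$. The constants grow quickly as $\epsilon\to0$. Consequently, for every $d\ge2$, nonnegative $\ell_2/\ell_1$-optimization can stably recover all positive block-sparse vectors with $K=\beta N$ from $\alpha N$ designed equations, whenever $\alpha>\beta$. With i.i.d.\ Gaussian entries its weak threshold is $\alpha=\beta(3-\beta)/2$ even as $d\to\infty$.

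\vspace*{0.2in}\noindent{\bf Index Terms: Compressed sensing; block-sparse vectors; positive vectors; deterministic matrices; $\ell_2/\ell_1$-optimization.}

\section{Introduction}
\label{sec:intro}

The basic problem of compressed sensing is to find a sparse vector from fewer linear equations than it has entries. Let $A$ be a real $M\times N$ matrix with $M\le N$, and let $\x\in\R^N$ have at most $K$ nonzero entries. One is given $A$ and
\begin{equation}
\y=A\x, \label{eq:system}
\end{equation}
and has to determine $\x$. In the \emph{linear regime}, $K=\beta N$ and $M=\alpha N$ for constants $\alpha$ and $\beta$. It was shown in \cite{CRT,Donoho} that $\ell_1$-optimization with a random matrix can succeed in this regime.

Counting the unknowns shows that $M\ge K$ is necessary even if the locations of the nonzero entries are known. If they are unknown and one matrix has to serve all $\x$, the classical answer is twice as large. Write
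\[
\gamma_M(t)=(1,t,\dots,t^{M-1})^T,\qquad V_M=[\gamma_M(1),\dots,\gamma_M(N)].
\]
Throughout, a \emph{positive} vector is one with nonnegative entries.

\begin{theorem}[Classical counts]\label{thm:classical}
Let $2K<N$.
\begin{enumerate}
\item Every $K$-sparse $\x$ is determined by $V_{2K}\x$.
\item Every positive $K$-sparse $\x$ is the only positive solution $\z$ of $V_{2K+1}\z=V_{2K+1}\x$.
\end{enumerate}
In both cases no matrix with fewer rows has the same property.
\end{theorem}
\begin{proof}
See \cite[Chapter 2]{FR} for the first part and \cite{DT,Fuchs,ZJ} for the second. The second part expresses the neighborliness of cyclic polytopes \cite{Gale}.
\end{proof}

Thus positivity does not remove the factor of two. Neither does grouping the nonzero entries into blocks, since any two admissible supports must still index independent columns. This paper shows that the two assumptions together do remove it, already for blocks of length two. We identify the property of the blocks that is responsible. We also show that in the linear regime the saving is compatible with explicit sparse matrices, efficient decoding and robustness to noise.

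Section \ref{sec:model} introduces the model, reviews earlier work and lists the results. Section \ref{sec:exact} determines the number of equations in the absence of noise. Section \ref{sec:stable} treats stable recovery in the linear regime. Section \ref{sec:conc} discusses the limitations.

\section{Block-sparse positive vectors}
\label{sec:model}

Let $N=dn$ and split $\x$ into consecutive blocks $\X_1,\dots,\X_n\in\R^d$. A block is \emph{active} if it is nonzero, and $\x$ is \emph{$k$-block-sparse} if at most $k$ blocks are active. From now on $K=dk$. The standard method for such vectors is $\ell_2/\ell_1$-optimization \cite{SPH,StojnicBlock}. For positive vectors Stojnic \cite{StojnicPos} studied the variant
\begin{equation}
\min\ \sum_{i=1}^n\|{\bf Z}_i\|_2\qquad\mbox{subject to}\qquad A\z=\y,\quad \z\ge0, \label{eq:l2l1}
\end{equation}
where ${\bf Z}_i$ are the blocks of $\z$. He determined its weak threshold, which concerns one fixed $\x$, for matrices with i.i.d.\ Gaussian entries. His curve for $d\to\infty$ is
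\begin{equation}
\alpha=\frac{\beta(3-\beta)}{2}. \label{eq:curve}
\end{equation}
He also singled out the construction of deterministic matrices for (\ref{eq:l2l1}) in the linear regime as a basic open problem. Theorem \ref{thm:classical} supplies such matrices for $\alpha>2\beta$, with no useful stability. We ask for the best rate that any matrix can give, in the strong sense that all $\x$ are recovered, and we ask for stability at that rate.

The closest earlier results are the following. By Gale's evenness condition \cite{Gale}, the matrix $V_M$ already recovers positive $k$-block-sparse vectors with $M=K+1$ if $d$ is even, and with $M=K+k+1$ if $d$ is odd. Null-space conditions for uniform recovery of positive and positive semidefinite blocks are given in \cite{HMPT}. Expander matrices recover sparse vectors stably \cite{BGIKS,KDXH}, at the cost of at least a constant factor in the number of equations. Message passing approaches $\alpha=\beta$ as $d\to\infty$ \cite{DJohM}, and also with spatially coupled matrices and a known prior \cite{DJavM}. Both of these results concern a vector chosen independently of the matrix.

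It turns out that positivity matters through a single feature: a positive block vanishes as soon as the sum of its entries does. We therefore work with a more general constraint. Let $C\subseteq\R^d$ be a closed cone, not necessarily convex, and let $\cX_k(C)$ be the set of $k$-block-sparse vectors with all blocks in $C$. For $1\le r\le d$, we say that $C$ has \emph{rank} $r$ if
\begin{itemize}
\item[(R1)] some subspace of codimension $r$ meets $C$ only at $0$, and
\item[(R2)] some subspace of dimension $r$ is contained in $C\cup(-C)$.
\end{itemize}
A cone need not have a rank, but the following ones do.
\begin{itemize}
\item Positive blocks, $C=\R_+^d$, have rank $1$. Take the hyperplane of zero sums and a coordinate axis.
\item Blocks whose entries share an \emph{unknown} sign, $C=\R^d_+\cup(-\R^d_+)$, have rank $1$ for the same reason. This is the model of \cite{CGC}.
\item A closed convex cone $C\ne\R^d$ with nonempty interior has rank $\ell+1$, where $\ell$ is the dimension of $U_0=C\cap(-C)$. Indeed, $C=U_0\oplus C_0$ with $C_0\subset U_0^\perp$ pointed. For (R1) take the kernel in $U_0^\perp$ of a functional that is positive on $C_0\setminus\{0\}$. For (R2) add a nonzero vector of $C_0$ to $U_0$. This covers positive semidefinite blocks ($\ell=0$) and blocks in which all but $\ell$ entries have known signs.
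\item Unconstrained blocks, $C=\R^d$, have rank $d$.
\end{itemize}

All our constructions use only (R1). Since $C$ is closed, the subspace in (R1) can be taken rational. By compactness, a rational change of coordinates in $\R^d$ then places $C$ inside
\begin{equation}
C_{r,d}=\{(P,Q)\in\R^r\times\R^{d-r}:\ \|Q\|_1\le\|P\|_1\}, \label{eq:normal}
\end{equation}
which is a finite union of polyhedral cones. We call the entries of $P$ the \emph{leading} entries of the block. Running times are measured in $N$ and the bit length of the rational input, with $C$ fixed.

We prove the following.
\begin{enumerate}
\item For positive vectors with $d\ge2$ and $k<n$, an explicit matrix with $K$ rows suffices for linear programming, and one with $K+1$ rows suffices for (\ref{eq:l2l1}) (Theorem \ref{thm:positive}).
\item For a closed cone of rank $r$ with nonempty interior and $n\ge2k$, the least number of equations is $k\max(d,2r)$, to within one (Theorem \ref{thm:count}).
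\item For fixed $d\ge2$ and $\epsilon>0$, positive vectors are stably recoverable from $K+\epsilon N$ correlated Gaussian equations in $\ell_2$ (Theorem \ref{thm:gauss}), and from as many explicit sparse equations in $\ell_1$. The explicit result extends to every fixed cone satisfying (R1) with $2r\le d$ (Theorem \ref{thm:explicit}).
\end{enumerate}
The first item is a modest step beyond Gale's condition. The second and third are the main results.

\section{Performance analysis without noise}
\label{sec:exact}

\subsection{Explicit matrices for positive vectors}
\label{sec:pos}

Let $d\ge2$. We attach an integer node $\xi_j$ to each coordinate $j$. The first two coordinates of block $i$ get the nodes $2i-1$ and $2i$. The other $N-2n$ coordinates get the nodes $-1,-2,\dots,-(N-2n)$ in any order. For $M\le N$, let $A^+_M$ be the matrix whose column $j$, for $j$ in block $i$, is
\begin{equation}
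\col_j=\begin{cases}\gamma_M(\xi_j),&\xi_j>0,\\ \gamma_M(\xi_j)+N^N\gamma_M(2i),&\xi_j<0.\end{cases} \label{eq:Aplus}
\end{equation}
Its entries are positive integers, and it consists of the first $M$ rows of $A^+_N$.

Let $J$ be the set of coordinates of some collection of blocks. The columns $\col_j$, $j\in J$, span the same space as the vectors $\gamma_M(\xi_j)$, $j\in J$. Hence they are independent if $|J|\le M$.

Now let $|J|<M$, and let $\lambda\in\R^M$ be the coefficient vector of $f(t)=\prod_{j\in J}(t-\xi_j)$. Consider a positive node $\xi$ that does not belong to a coordinate in $J$. Each pair of factors $(\xi-2i+1)(\xi-2i)$ of $f(\xi)$ is positive, and so is each factor that comes from a negative node. Hence $f(\xi)\ge1$. Any two nodes differ by at most $N$, so $|f|\le N^{|J|}<N^N$ at every node. It follows that
\begin{equation}
\lambda^T\col_j=0\quad (j\in J),\qquad \lambda^T\col_j>0\quad(j\notin J). \label{eq:cert}
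\end{equation}
Thus a null vector that is nonnegative outside $J$ vanishes outside $J$. Together with independence this gives, for $M\ge\min(|J|+1,N)$,
\begin{equation}
A^+_M\w=0\ \mbox{ and }\ \w_{J^c}\ge0\quad\Longrightarrow\quad\w=0. \label{eq:nsp}
\end{equation}

\begin{theorem}[Positive vectors]\label{thm:positive}
Let $d\ge2$ and $1\le k<n$, and let $\x$ be positive and $k$-block-sparse.
\begin{enumerate}
\item For $A=A^+_{K+1}$, the vector $\x$ is the only positive solution of $A\z=A\x$. In particular, it is the solution of (\ref{eq:l2l1}).
\item For $A=A^+_K$, the vector $\x$ is the unique minimizer of ${\bf p}^T\z$ subject to $A\z=A\x$ and $\z\ge0$, where ${\bf p}^T$ is the last row of $A^+_{K+1}$.
\end{enumerate}
No matrix with fewer than $K+1$ rows makes every such $\x$ the only positive solution. No matrix with fewer than $K$ rows is injective on these vectors.
\end{theorem}
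\begin{proof}
Let $J$ consist of $k$ blocks that include the active ones. Let $\z$ be feasible and put $\w=\z-\x$, so that $\w_{J^c}\ge0$. The first part is (\ref{eq:nsp}). In the second part $f$ is monic of degree $K$ and $A_K^+\w=0$, so ${\bf p}^T\w=\lambda^TA^+_{K+1}\w$. By (\ref{eq:cert}) this is nonnegative, and it is zero only if $\w_{J^c}=0$. In that case $\w=0$ by independence.

For the converses, take $\x$ strictly positive on $J$. A matrix with at most $K$ rows has a nonzero null vector $\w$ supported on $J$ and one further coordinate, and we may take $\w$ nonnegative at that coordinate. Then $\x+\delta\w$ is another positive solution for small $\delta>0$. With fewer than $K$ rows, $\w$ can be supported on $J$.
\end{proof}

The proof does not use that the blocks have equal lengths. If all lengths are at least two, the first part holds for every positive vector whose active blocks have total length at most $K<N$.

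\subsection{A lower bound for general cones}
\label{sec:lower}

Let $C$ be a closed cone of rank $r$ with nonempty interior, and let $n\ge2k\ge2$. Let $M^*$ be the least number of rows of a matrix that is injective on $\cX_k(C)$. The vectors of $\cX_k(C)$ supported on the first $k$ blocks contain an open subset of $\R^K$, so $M^*\ge K$.

Let $U$ be the subspace in (R2), and let ${\cal U}=U^{2k}\times\{0\}$, which has dimension $2kr$. If $C=-C$, then every vector of ${\cal U}$ is a difference of two members of $\cX_k(C)$, so $M^*\ge2kr$.

For general $C$, suppose that $A$ has at most $2kr-2$ rows. Then ${\cal U}\cap\ker A$ contains a plane. On the unit circle of this plane, let $O_+$ be the set of vectors with more than $k$ blocks outside $-C$. Let $O_-=-O_+$ be the set of those with more than $k$ blocks outside $C$. Both sets are open. They are disjoint, because only $2k$ blocks can be nonzero and no block lies outside both $C$ and $-C$. The circle is connected, so it contains a vector $\w$ that belongs to neither set.

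Split the first $2k$ blocks of $\w$ into two sets of size $k$, so that the first contains all blocks outside $-C$ and the second contains all blocks outside $C$. The blocks of the first set lie in $C$ and those of the second lie in $-C$. Hence $\w=\x-\x'$ with $\x,\x'\in\cX_k(C)$, and $A$ is not injective. We have shown that
\begin{equation}
M^*\ge\max(dk,\,2rk-1). \label{eq:lower}
\end{equation}

\subsection{Explicit matrices for general cones}
\label{sec:upper}

We may take $C=C_{r,d}$ and $N\ge2$. Put
\[
c=\max(d,2r),\qquad B=(N+1)^N\ge4N,\qquad \eta=B^{-9}.
\]
Let $\Lambda$ be the diagonal matrix that multiplies the leading entries by $1$ and all other entries by $\eta$. Our matrix is $V_M\Lambda$, with $M\le N$. The idea is that a block at an unknown location looks like a block of length $r$, and so costs $2r$ equations. Once it has been located, it costs $d$. It never costs both at the same time.

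We regard $\uu\in\R^N$ as a functional on polynomials, $\uu(f)=\sum_j\uu_jf(j)$. Then $V_M\uu$ determines $\uu(f)$ whenever $\deg f<M$. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. For $J\subseteq\{1,\dots,N\}$ put $g_J(t)=\prod_{j\in J}(t-j)$. For $1\le j\le N$ we have
\begin{equation}
\|g_J\|\le B,\qquad 1\le|g_J(j)|\le B\ \ (j\notin J),\qquad |f(j)|\le B\|f\|\ \ (\deg f\le N). \label{eq:bounds}
\end{equation}

\subsubsection{Uniqueness}

\begin{lemma}\label{lem:unique}
Let $\x,\x'\in C_{r,d}^n$ have sets of active blocks $S$ and $S'$. If $M\ge c(|S|+|S'|)/2$ and $V_M\Lambda\x=V_M\Lambda\x'$, then $\x=\x'$.
\end{lemma}
\begin{proof}
Put $\uu=\Lambda(\x-\x')$. Let $J$ consist of all coordinates of the blocks in $S\cap S'$ and the leading coordinates of the blocks in $S\triangle S'$. Then $|J|=d|S\cap S'|+r|S\triangle S'|\le M$. On $S\triangle S'$ the blocks of $\x-\x'$ lie in $C_{r,d}$, so $\|\uu_{J^c}\|_1\le\eta\|\uu_J\|_1$.

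For $j\in J$ we have $\uu(g_{J\setminus\{j\}})=0$, and (\ref{eq:bounds}) gives $|\uu_j|\le B\|\uu_{J^c}\|_1$. Summing over $j$ yields $\|\uu_J\|_1\le NB\eta\|\uu_J\|_1$. Since $NB\eta<1$, it follows that $\uu=0$.
\end{proof}

\subsubsection{Decoding}

Let $M=ck\le N$, let $\x\in\cX_k(C_{r,d})$ have active set $S$, and put $\uu=\Lambda\x$. We find the active blocks one at a time, by a quantitative form of the tests of Prony and Schmidt \cite{FR,Schmidt}.

Suppose that a subset $S_0\subseteq S$ with $|S_0|<k$ is known. Let $J_0$ be its set of coordinates, and put
\[
s=r(k-|S_0|),\qquad \vv_j=\uu_j\,g_{J_0}(j).
\]
Since $d|S_0|+2s\le M$, we can compute $\vv(f)=\uu(fg_{J_0})$ for every $f$ of degree less than $2s$. In particular we know $\mu=\max_{0\le p<2s}|\vv(t^p)|$. If $S_0=S$, then $\vv=0$ and $\mu=0$.

Suppose that $S_0\ne S$. Let $J$ be the set of leading coordinates of the blocks in $S\setminus S_0$, and let $\sigma=\|\vv_J\|_1>0$. Then $|J|\le s$, and (\ref{eq:normal}) and (\ref{eq:bounds}) give
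\begin{equation}
\|\vv_{J^c}\|_1\le B\eta\sigma. \label{eq:vtail}
\end{equation}
Choose $j^*\in J$ with $|\vv_{j^*}|\ge\sigma/N$, and put $f^*=g_{J\setminus\{j^*\}}$. Then
\[
B\mu\ \ge\ |\vv(f^*)|\ \ge\ \sigma/N-B^2\eta\sigma\ \ge\ \sigma/(2N).
\]
Also $\mu\le B\|\vv\|_1\le2B\sigma$. Since $B\ge4N$, we obtain
\begin{equation}
0<\sigma\le B^2\mu,\qquad |\vv(f^*)|\ge\mu/B^2. \label{eq:scale}
\end{equation}

Say that a coordinate $j$ \emph{passes} if there is a polynomial $f$ of degree less than $s$ such that
\begin{equation}
\|f\|\le B,\qquad \vv(f)\ge\mu/B^2,\qquad |\vv((t-j)t^pf)|\le B^4\eta\mu\quad(0\le p<s). \label{eq:test}
\end{equation}
This is a linear feasibility problem whose data we know.

\emph{The coordinate $j^*$ passes.} Take $f=\pm f^*$. The polynomial $(t-j^*)t^pf^*=t^pg_J$ vanishes on $J$ and is at most $N^{2s}\le B$ in absolute value at $1,\dots,N$. So (\ref{eq:vtail}) and (\ref{eq:scale}) give (\ref{eq:test}).

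\emph{No coordinate $j\notin J$ passes.} Write $g_J=g_J(j)+(t-j)\tilde g$. Then $\deg\tilde g<s$. Also $\|\tilde g\|\le B^2$, because $\|(t^p-j^p)/(t-j)\|\le B$ for $p\le N$. If $f$ satisfied (\ref{eq:test}), we would have
\[
\frac{\mu}{B^2}\le|g_J(j)\vv(f)|\le|\vv(g_Jf)|+|\vv((t-j)\tilde gf)|\le B^3\cdot B\eta\sigma+B^2\cdot B^4\eta\mu\le2B^6\eta\mu .
\]
This contradicts $\eta=B^{-9}$.

The decoder starts with $S_0=\emptyset$. As long as $|S_0|<k$ and $\mu>0$, it finds a coordinate that passes and adds the block of that coordinate to $S_0$. It stops with $S_0=S$ after at most $kN$ linear programs, each of polynomial size. It then solves for the at most $K\le M$ entries of these blocks, whose columns are independent. We summarize the outcome.

\begin{theorem}[Number of equations]\label{thm:count}
Let $C\subseteq\R^d$ be a closed cone of rank $r$ with nonempty interior, and let $n\ge2k\ge2$. The least number $M^*$ of linear equations that determine every vector of $\cX_k(C)$ satisfies
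\[
k\max(d,2r)-1\ \le\ M^*\ \le\ k\max(d,2r).
\]
The upper bound is an equality if $2r\le d$ or $C=-C$. There is an explicit rational matrix with $k\max(d,2r)$ rows from which every rational vector of $\cX_k(C)$ is recovered in polynomial time.
\end{theorem}
\begin{proof}
The lower bounds were proved in Section \ref{sec:lower}. Since $ck\le2dk\le N$, Lemma \ref{lem:unique} and the decoder above apply to $V_{ck}\Lambda$.
\end{proof}

\noindent{\bf Remark:} For $k\ge2$ the theorem says that $K$ equations suffice exactly when $2r\le d$. If all but $\ell<d$ entries of each block have known signs, the condition is $d\ge2\ell+2$. So knowing slightly more than half of the signs saves as many equations as knowing the active blocks. The gap of one equation cannot be removed from the statement. For $C=\R_+$ and $n=2k$, a matrix whose null space is spanned by $(1,\dots,1)^T$ is injective on $\cX_k(C)$ and has $2k-1$ rows.

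\section{Performance analysis in the linear regime}
\label{sec:stable}

The matrices of Section \ref{sec:exact} involve exponentially large ratios, so we use them only on groups of a bounded number of blocks. The difficulty is that the active blocks may be spread unevenly, and we do not know how many equations each group will need.

However, the matrices are nested: a group with few active blocks needs only the first few rows. We rescale the rows so that those a group does not need are negligible next to those it does. An outer matrix then shares the equations among the groups. Nested inner codes are familiar from generalized concatenation \cite{BZ}. Here the rescaling allows one outer matrix to serve all levels.

\subsection{A local change of basis}
\label{sec:flat}

\begin{lemma}\label{lem:flat}
Let $W$ be an invertible $b\times b$ matrix and let $\cK\subseteq\R^b$ be a closed cone. Suppose that the first $h$ rows of $W$ annihilate no nonzero vector of $\cK$. Let $\theta>0$. Then, for all sufficiently small $\rho>0$, the matrix $T_0=\mathrm{diag}(1,\rho,\dots,\rho^{b-1})W$ satisfies
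\[
\|(T_0\w)_{>h}\|_p\le\theta\,\|(T_0\w)_{\le h}\|_p\qquad(\w\in\cK,\ p=1,2).
\]
\end{lemma}
\begin{proof}
By compactness there is a $\Gamma$ with $\|W\w\|_p\le\Gamma\|(W\w)_{\le h}\|_p$ on $\cK$. For $\rho\le1$ the left side is at most $\rho^h\Gamma\|(W\w)_{\le h}\|_p\le\rho\Gamma\|(T_0\w)_{\le h}\|_p$.
\end{proof}

Split the blocks into \emph{groups} of $L$ blocks, and put $b=dL$. We assume for now that $L$ divides $n$. Let $k_g(\x)$ be the number of active blocks of $\x$ in group $g$. Given $\theta$, we apply the lemma to a finite family of cones with one rational $\rho$, and set
\[
T=\mathrm{diag}(T_0,\dots,T_0).
\]
The matrix $T_0$ does not depend on $n$ or $k$. Call a set $H$ of coordinates a \emph{head} of $\uu$ if
\begin{equation}
\|\uu_{H^c}\|_p\le\theta\|\uu_H\|_p\qquad(p=1,2). \label{eq:head}
\end{equation}
Any superset of a head is a head. We use two choices of $W$, both built with $b$ in place of $N$.

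\emph{Positive blocks.} Take $W=A_b^+$ and the cones $\{\w:\w_{J^c}\ge0\}$, where $J$ is a union of blocks. The lemma applies by (\ref{eq:nsp}). Summing over the groups gives:
\begin{itemize}
\item[(H1)] If $\x,\z\ge0$, then the first $\min(dk_g(\x)+1,b)$ coordinates of each group $g$ form a head of $T(\z-\x)$.
\end{itemize}

\emph{Blocks in $C_{r,d}$ with $2r\le d$.} Take $W=V_b\Lambda$. For each pair $S,S'$ of sets of blocks, take the cone of differences $\x-\x'$, where $\x,\x'\in C_{r,d}^L$ are supported on $S$ and $S'$. This cone is a finite union of polyhedral cones, so it is closed. Lemma \ref{lem:unique}, with $c=d$, now gives:
\begin{itemize}
\item[(H2)] If $\x,\x'\in C_{r,d}^n$, then the first $\lceil d(k_g(\x)+k_g(\x'))/2\rceil$ coordinates of each group $g$ form a head of $T(\x-\x')$.
\end{itemize}

\subsection{Gaussian matrices}
\label{sec:gauss}

Let $0<\epsilon<1$ and $K+\epsilon N\le M\le N$. Choose $L$ so that $\log(b+1)/b\le\epsilon^2/256$. Take $T$ as in (H1) with $\theta=\epsilon/48$, scaled so that its spectral norm is $1$. Let $G$ be an $M\times N$ matrix with i.i.d.\ ${\cal N}(0,1/N)$ entries, and put $A=GT$.

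If $\x$ is $k$-block-sparse, the head in (H1) has size $|H|\le K+N/b\le M-\epsilon N/2$. Hence $\sqrt M-\sqrt{|H|}\ge\epsilon\sqrt N/4$. There are at most $(b+1)^{N/b}\le e^{\epsilon^2N/256}$ such heads.

For an $M\times h$ standard Gaussian matrix, the largest singular value exceeds $\sqrt M+\sqrt h+t$ with probability at most $e^{-t^2/2}$. If $h\le M$, the smallest is below $\sqrt M-\sqrt h-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. By a union bound, with probability at least $1-2e^{-\epsilon^2N/256}$ we have $\|G\|\le3$ and $\sigma_{\min}(G_H)\ge\epsilon/8$ for all these $H$. On this event $\uu=T(\z-\x)$ satisfies
\begin{equation}
\|G\uu\|_2\ge\Big(\frac{\epsilon}{8}-3\theta\Big)\|\uu_H\|_2\ge\frac{\epsilon}{32}\|\uu\|_2. \label{eq:gauss}
\end{equation}

\begin{theorem}[Correlated Gaussian matrices]\label{thm:gauss}
For every $d\ge2$ and $0<\epsilon<1$ there are an integer $L$, a positive definite $dL\times dL$ matrix $\Sigma$ and a constant $\kappa$ with the following property. Let $L$ divide $n$, and let $K+\epsilon N\le M\le N$. Let the $M$ rows of $A$ be independent centered Gaussian vectors with covariance $\frac1N\mathrm{diag}(\Sigma,\dots,\Sigma)$. Then, with probability at least $1-2e^{-\epsilon^2N/256}$, we have $\|A\|\le3$ and
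\begin{equation}
\|\z-\x\|_2\le\kappa\,\|A(\z-\x)\|_2 \label{eq:stable2}
\end{equation}
for all positive $k$-block-sparse $\x$ and all positive $\z$.
\end{theorem}
\begin{proof}
Use (\ref{eq:gauss}) with $\Sigma=T_0^TT_0$ and $\kappa=32\|T_0^{-1}\|/\epsilon$.
\end{proof}

The vector $\z$ in (\ref{eq:stable2}) need not be sparse. So if $\y=A\x+\e$ with $\|\e\|_2\le\tau$, every positive $\z$ with $\|A\z-\y\|_2\le\tau$ lies within $2\kappa\tau$ of $\x$. This applies to the noisy form of (\ref{eq:l2l1}) and to nonnegative least squares. If the unknown vector is only approximately block-sparse, the image of its remainder can be included in $\e$.

\subsection{Explicit sparse matrices}
\label{sec:explicit}

\subsubsection{The outer matrix}

We replace $G$ by a real, stable version of the expander construction of Alon, Edmonds and Luby \cite{AEL}, which Guruswami and Indyk \cite{GI} applied to errors. We need two published facts.
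\begin{itemize}
\item[(E1)] For every even $D\ge4$ and all large $\nu$, one can construct in polynomial time a $D$-regular graph on $\nu$ vertices whose nontrivial eigenvalues are at most $3\sqrt D$ in absolute value \cite{Alon}.
\item[(E2)] For every $\epsilon>0$ there are $\Delta$ and $\delta>0$ such that, for all large $N$, one can construct in polynomial time a $0/1$ matrix $F_2$ with $N$ columns, at most $\epsilon N/4$ rows and $\Delta$ ones per column, for which
\begin{equation}
\|\vv_J\|_1\le\tfrac12\|\vv_{J^c}\|_1+2\|F_2\vv\|_1\qquad(\vv\in\R^N,\ |J|\le\delta N). \label{eq:rnsp}
\end{equation}
\end{itemize}
For (E2), take the adjacency matrix of a lossless expander from \cite{CRVW} in which sets of at most $2\delta N$ left vertices expand by a factor $7\Delta/8$. Inequality (\ref{eq:rnsp}) is the robust null-space property of such matrices; see \cite{BGIKS} and \cite[Section 13.3]{FR}.

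We record the standard consequence of (\ref{eq:rnsp}). Let $\y=F_2\w+\e$, where $\w$ is supported on a set $J$ with $|J|\le\delta N$. Let $\w'$ minimize $\|\w'\|_1+4\|F_2\w'-\y\|_1$, and put $\vv=\w'-\w$. Comparison with $\w$ gives $\|\vv_{J^c}\|_1-\|\vv_J\|_1+4\|F_2\vv\|_1\le8\|\e\|_1$. By (\ref{eq:rnsp}), $\frac12\|\vv_{J^c}\|_1+2\|F_2\vv\|_1\le8\|\e\|_1$. Hence
\begin{equation}
\|\w'-\w\|_1\le24\|\e\|_1. \label{eq:cleanup}
\end{equation}

\begin{lemma}\label{lem:outer}
For every $0<\epsilon<1$ there are constants $D$ and $\kappa_1$ with the following property. Let $\omega\ge0$ be rational, let $N=D\nu$ be large, and split the coordinates into $\nu$ consecutive \emph{chunks} of size $D$. One can construct in polynomial time a nonnegative integer matrix $F$ with at most $(\omega+\epsilon)N$ rows and with column sums at most $\kappa_1$, together with a polynomial-time decoder, such that the following holds.

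Let $\uu$ be supported on $E\cup E'$, where $E$ and $E'$ are disjoint sets of chunks with $|E|+2|E'|\le\omega\nu$. Given only $E$ and $F\uu+\e$, the decoder returns $\hat\uu$ with $\|\hat\uu-\uu\|_1\le\kappa_1\|\e\|_1$.
\end{lemma}
\begin{proof}
Take $F_2$, $\Delta$ and $\delta$ from (E2). Take the graph from (E1) with an even $D\ge\max(4/\epsilon,144/(\delta\epsilon^2))$. Identify the coordinates with the directed edges, so that the chunks are the sets of edges leaving a vertex. Put $h=\min(D,\lceil(\omega+\epsilon/4)D\rceil)$. At each vertex $q$, apply the matrix $[\gamma_h(1),\dots,\gamma_h(D)]$ to the $D$ coordinates entering $q$. Let $F$ consist of these $h\nu\le(\omega+\epsilon/2)N$ rows and the rows of $F_2$.

Let $m_q$ and $m'_q$ be the numbers of neighbors of $q$ in $E$ and in $E'$. Call $q$ \emph{bad} if $m_q+2m'_q>(\omega+\epsilon/4)D$. The function ${\bf 1}_E+2\cdot{\bf 1}_{E'}$ has mean at most $\omega$ and variance at most $1$. By (E1), its neighborhood averages have the same mean and variance at most $9/D$. By Chebyshev's inequality, at most $144\nu/(D\epsilon^2)\le\delta\nu$ vertices are bad.

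The decoder first estimates the coordinates entering each $q$. If $h=D$, it inverts the local matrix. If $h<D$ and $m_q>h$, it uses zero. Otherwise it minimizes the local $\ell_1$ residual over all vectors supported on the $m_q$ coordinates from $E$ and on at most $(h-m_q)/2$ others. This is a problem of bounded size.

Suppose that $q$ is not bad. Then the true local vector is a candidate. The error of the estimate has at most $h$ nonzero entries, and its image has norm at most twice that of the local noise. Any $h$ columns of the local matrix are independent, so the error is at most $\kappa_0$ times the local noise, where $\kappa_0$ depends only on $D$.

The resulting estimate is therefore $\tilde\uu=\uu+\w+\w''$, where $\w$ has at most $\delta N$ nonzero entries and $\|\w''\|_1\le\kappa_0\|\e\|_1$. Subtracting the measured value of $F_2\uu$ from $F_2\tilde\uu$ gives $F_2\w$ up to an error of at most $(\Delta\kappa_0+1)\|\e\|_1$. By (\ref{eq:cleanup}), one linear program finds $\w$ up to $24$ times that error. The decoder subtracts the result from $\tilde\uu$.
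\end{proof}

On the input $0$ the decoder returns $0$, as the case $\uu=0$, $\e=0$ shows. Taking $\e=-F\uu$ and $E'=\emptyset$, we get $\|\uu\|_1\le\kappa_1\|F\uu\|_1$ for every $\uu$ supported on at most $\omega\nu$ chunks.

We now fix the parameters, in this order. Let $0<\epsilon\le1/4$ be rational, and take $D$ and an integer $\kappa_1$ from Lemma \ref{lem:outer}. Let $L$ be a multiple of $D$ with $b=dL\ge2D/\epsilon$, so that every group is a union of chunks. Put
\[
\theta=\frac{\epsilon}{8(\kappa_1^2+1)},\qquad \omega=\frac KN+2\epsilon,\qquad A=FT,
\]
where $T$ is one of the two matrices of Section \ref{sec:flat}. Then $A$ has at most $K+3\epsilon N$ rows.

If $\uu$ has a head $H$ made of at most $\omega\nu$ chunks, then $\|\uu_H\|_1\le\kappa_1\|F\uu\|_1+\kappa_1^2\theta\|\uu_H\|_1$. Hence
\begin{equation}
\|\uu\|_1\le4\kappa_1\|F\uu\|_1. \label{eq:l1head}
\end{equation}

\subsubsection{Positive blocks}

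Take $T$ as in (H1), and enlarge the head to whole chunks. If $\x$ is $k$-block-sparse, the head then has at most $K+DN/b\le\omega N$ coordinates. So (\ref{eq:l1head}) gives
\begin{equation}
\|T(\z-\x)\|_1\le4\kappa_1\|A(\z-\x)\|_1 \label{eq:stable1}
\end{equation}
for all positive $k$-block-sparse $\x$ and all positive $\z$.

\subsubsection{General blocks}

Let $2r\le d$ and take $T$ as in (H2). The cone $C_{r,d}$ is not convex, so we need a decoder. Let $\y=A\x+\e$, where $\x\in\cX_k(C_{r,d})$ and $\|\e\|_1\le\tau$ for a known $\tau>0$. We maintain a vector $\hat\x\in C_{r,d}^n$ and a number $\sigma$ such that
\begin{equation}
\|T(\x-\hat\x)\|_1\le\sigma,\qquad k_g(\hat\x)\le k_g(\x)\ \mbox{ for all but at most $\epsilon N/b$ groups}. \label{eq:inv}
\end{equation}
By (H2) and (\ref{eq:l1head}), this holds for $\hat\x=0$ and $\sigma=4\kappa_1(\|\y\|_1+\tau)$. As long as $\sigma\ge8\kappa_1\tau/\epsilon$, the following two steps halve $\sigma$.

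\emph{Step 1: estimate the residual.} Write $k_g=k_g(\x)$, $\hat k_g=k_g(\hat\x)$ and $\uu=T(\x-\hat\x)$. By (H2), the first $\lceil d(k_g+\hat k_g)/(2D)\rceil$ chunks of each group form a head $H$ of $\uu$. Let $E$ consist of the first $\lceil d\hat k_g/D\rceil$ chunks of each group, and let $E'=H\setminus E$. The decoder knows $E$. A group with $\hat k_g\le k_g$ contributes
\[
2\Big\lceil\frac{d(k_g+\hat k_g)}{2D}\Big\rceil-\Big\lceil\frac{d\hat k_g}{D}\Big\rceil\le\frac{dk_g}{D}+2
\]
to $|E|+2|E'|$. Any other group has no chunks in $E'$ and contributes at most $b/D$. Therefore
\[
|E|+2|E'|\le\frac KD+\frac{2N}{b}+\frac{\epsilon N}{D}\le\omega\nu .
\]
Apply Lemma \ref{lem:outer} to $\y-A\hat\x=F\uu_H+(F\uu_{H^c}+\e)$. Since $\|\uu_{H^c}\|_1\le\theta\sigma$, the output satisfies
\[
\|\hat\uu-\uu\|_1\le\kappa_1(\kappa_1\theta\sigma+\tau)+\theta\sigma\le\epsilon\sigma/4 .
\]
Put $\z=T\hat\x+\hat\uu$. Let $\z^g$ and $\x^g$ be the parts of $\z$ and $\x$ in group $g$, and let $\zeta_g=\|\z^g-T_0\x^g\|_1$. Then $\sum_g\zeta_g\le\epsilon\sigma/4$.

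\emph{Step 2: fit each group with as few blocks as possible.} In group $g$, choose the new $\hat\x^g\in C_{r,d}^L$ with the fewest active blocks subject to
\[
\|T_0\hat\x^g-\z^g\|_1\le\min_{\vv\in C_{r,d}^L}\|T_0\vv-\z^g\|_1+\frac{\sigma b}{4N}.
\]
This takes a bounded number of linear programs of bounded dimension. If $\zeta_g\le\sigma b/(4N)$, then $\x^g$ is a candidate, so the new $\hat k_g$ is at most $k_g$. By Markov's inequality this covers all but $\epsilon N/b$ groups. The minimum above is at most $\zeta_g$, so the new error satisfies
\[
\|T(\x-\hat\x)\|_1\le\sum_g\Big(2\zeta_g+\frac{\sigma b}{4N}\Big)\le\frac{\epsilon\sigma}{2}+\frac\sigma4\le\frac{3\sigma}{8}.
\]

To keep the bit lengths polynomial, we round $\hat\x$ to a grid whose mesh is a small constant times $\sigma/N$. Nonzero leading entries are rounded away from zero and all other entries toward zero. This preserves the cone and the active blocks, and adds at most $\sigma/8$ to the error. So (\ref{eq:inv}) holds with $\sigma/2$ in place of $\sigma$.

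After $O(\log(2+\|\y\|_1/\tau))$ rounds we reach
\begin{equation}
\|T(\x-\hat\x)\|_1\le8\kappa_1\tau/\epsilon. \label{eq:final}
\end{equation}

\begin{theorem}[Explicit stable matrices]\label{thm:explicit}
Fix $\epsilon>0$ and a closed cone $C\subseteq\R^d$ that satisfies (R1) with $1\le r\le d/2$. There is a constant $\kappa=\kappa(C,\epsilon)$ with the following property. For all large $n$ and all $k\le n$, one can construct in deterministic polynomial time an integer matrix $A$ with at most $K+\epsilon N$ rows, whose columns have $\ell_1$ norm at most $\kappa$, such that:
\begin{enumerate}
\item There is a polynomial-time decoder which, given rational $\y$ and $\tau>0$, returns $\hat\x$ with $\|\hat\x-\x\|_1\le\kappa\tau$ for every $\x\in\cX_k(C)$ with $\|A\x-\y\|_1\le\tau$.
\item If $C=\R_+^d$, then $A$ can be taken nonnegative and such that
\[
\|\z-\x\|_1\le\kappa\,\|A(\z-\x)\|_1
\]
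for all positive $k$-block-sparse $\x$ and all positive $\z$. The decoder is then the single linear program that minimizes $\|A\z-\y\|_1$ over $\z\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run the construction with a rational parameter at most $\min(\epsilon,1)/4$ in place of $\epsilon$. If $L$ does not divide $n$, append fewer than $L$ zero blocks and delete their columns afterwards. For large $n$ the number of rows is then at most $K+\epsilon N$.

The matrix $T_0$ and the change of coordinates leading to (\ref{eq:normal}) are invertible, rational and independent of $n$ and $k$. So a constant multiple of $A$ has integer entries and bounded column norms, and $\|\w\|_1$ is at most a constant times $\|T\w\|_1$. The first part now follows from (\ref{eq:final}) and the inequality in the second from (\ref{eq:stable1}). Finally, a minimizer $\z$ of the linear program satisfies $\|A(\z-\x)\|_1\le2\tau$.
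\end{proof}

We can now return to (\ref{eq:l2l1}) and compare with (\ref{eq:curve}).

\begin{corollary}[Optimal strong threshold]
Fix $d\ge2$ and $0<\alpha,\beta<1$, and let $k=\lfloor\beta n\rfloor$ with $n$ large. If $\alpha>\beta$, there is an explicit sparse matrix with at most $\alpha N$ rows for which (\ref{eq:l2l1}) recovers every positive $k$-block-sparse vector. The recovery is stable in $\ell_1$, with a constant that depends only on $d$ and $\alpha-\beta$. If $\alpha<\beta$, no algorithm recovers all these vectors from any matrix with at most $\alpha N$ rows.
\end{corollary}
\begin{proof}
Apply the second part of Theorem \ref{thm:explicit} with $\epsilon=\alpha-\beta$. The converse is contained in Theorem \ref{thm:positive}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

When the matrix can be designed, an active block in a cone of rank $r$ with nonempty interior costs $\max(d,2r)$ equations. For positive blocks of length at least two, the unknown locations therefore cost nothing. In the linear regime an arbitrarily small fraction of additional equations makes the recovery stable. The gap between the curve (\ref{eq:curve}) and the line $\alpha=\beta$ is thus due to the i.i.d.\ matrix and not to the program (\ref{eq:l2l1}). Correlations of bounded range between the columns are enough to make this gap arbitrarily small.

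The results have clear limits. They do not improve recovery from a given i.i.d.\ Gaussian matrix. The stability constants are independent of $n$, but the scaling in Lemma \ref{lem:flat} makes our bounds on them at least exponential in $1/\epsilon$. We do not know whether that is necessary, and we make no practical claim for the constructions. The explicit matrices are shown to be stable in $\ell_1$, while our $\ell_2$ result uses randomness. The term $\epsilon N$ confines the stable results to the linear regime. Finally, for cones that satisfy (R1) but have no rank, the upper bound of Theorem \ref{thm:count} still holds, but we do not determine the least number of equations.

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41:447--463, 2021.

\bibitem{AEL} N. Alon, J. Edmonds, and M. Luby. Linear time erasure codes with nearly optimal recovery. In \emph{Proc. FOCS}, 1995.

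\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. Allerton Conference}, 2008.

\bibitem{BZ} E. L. Blokh and V. V. Zyablov. Coding of generalized concatenated codes. \emph{Problems of Information Transmission}, 10(3), 1974.

\bibitem{CRT} E. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59:1207--1223, 2006.

\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In \emph{Proc. STOC}, 2002.

\bibitem{CGC} J. Chiquet, Y. Grandvalet, and C. Charbonnier. Sparsity with sign-coherent groups of variables via the cooperative-Lasso. \emph{Ann. Appl. Stat.}, 6:795--830, 2012.

\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.

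\bibitem{Donoho} D. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52:1289--1306, 2006.

\bibitem{DJavM} D. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory}, 59:7434--7464, 2013.

\bibitem{DJohM} D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 59:3396--3433, 2013.

\bibitem{DT} D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proc. Natl. Acad. Sci.}, 102:9446--9451, 2005.

\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Fuchs} J.-J. Fuchs. Sparsity and uniqueness for some specific under-determined linear systems. In \emph{Proc. ICASSP}, 2005.

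\bibitem{Gale} D. Gale. Neighborly and cyclic polytopes. \emph{Proc. Sympos. Pure Math.}, 7:225--232, 1963.

\bibitem{GI} V. Guruswami and P. Indyk. Linear-time encodable/decodable codes with near-optimal rate. \emph{IEEE Trans. Inform. Theory}, 51:3393--3400, 2005.

\bibitem{HMPT} J. Heuer, F. Matter, M. E. Pfetsch, and T. Theobald. Block-sparse recovery of semidefinite systems and generalized null space conditions. arXiv:1907.09442, 2019.

\bibitem{KDXH} M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of nonnegative signals with minimal expansion. \emph{IEEE Trans. Signal Process.}, 59:196--208, 2011.

\bibitem{Schmidt} R. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.}, 34:276--280, 1986.

\bibitem{StojnicBlock} M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

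\bibitem{StojnicPos} M. Stojnic. Compressed sensing of block-sparse positive vectors. arXiv:1306.3977, 2013.

\bibitem{SPH} M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. \emph{IEEE Trans. Signal Process.}, 57:3075--3085, 2009.

\bibitem{ZJ} H. B. Zarucha and P. Jung. Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503, 2024.

\end{thebibliography}

\end{document}
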